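\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem,natbib}
\setcitestyle{round}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Limit theory for central subspaces based on halfspace depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central subspace of a distribution is found by minimizing, over projections, the integral of a data depth. For halfspace depth and codimension $q\ge2$, only consistency of its sample version has been available. We prove root-$n$ asymptotic normality in every such codimension, for smooth light-tailed distributions whose component along the subspace is mean independent of the residual. The residual need not be symmetric or unimodal. When it is elliptical, the influence function is explicit. In codimension two the central subspace is then asymptotically identical to the principal component subspace, while its efficiency at the normal distribution decays exponentially in $q$. We also prove that the integral of the depth is at most an explicit multiple of the $q$-th moment, with equality exactly under spherical symmetry. This gives a consistent choice of the dimension. The limit theorem rests on a Kakeya-type estimate, which shows that the effect of one observation on the integrated depth is much more regular than the depth itself.
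\end{abstract}

\section{Introduction}

A data depth orders the points of a multivariate distribution from the center outward \citep{tukey,zuo}, and its integral measures dispersion \citep{romanazzi}. For data scattered around a line or a plane, \citet{fa} replace the center by a \emph{central subspace}. This is the subspace for which the orthogonal residual, of dimension $q$, has the least dispersion. They study consistency and show that the population subspace agrees with principal component analysis (PCA) for elliptical distributions. They also propose to increase its dimension until the residual is spherically symmetric. Three questions remain. How accurate is the sample subspace? How does it compare with PCA as an estimator? Can the dispersion recognize spherical symmetry, and thereby the right dimension?

We address these questions for halfspace depth. The main result, Theorem \ref{thm:clt}, gives the limit distribution of the sample central subspace. If the residual is spherical, the estimator is asymptotically equivalent to the subspace minimizing the sum of the \emph{$q$-th powers} of the distances to the observations. Although it is defined by counting points in halfspaces, it therefore behaves like least squares for $q=2$ and is more sensitive to large residuals for $q\ge3$. The same power appears in a sharp inequality, Theorem \ref{thm:iso}, which holds for every distribution and answers the third question.

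For $q=1$ the method is orthogonal least absolute deviation regression, for which limit theory exists \citep{he}. For $q\ge2$ the criterion is an integral of infima, and the available asymptotics of the depth process \citep{nolan,masse} linearize it only up to $o_P(n^{-1/2})$. To locate a minimizer one needs $o_P(n^{-1})$. The minimizing halfspaces converge at the cube-root rate \citep{nolan,kim}, so the remainder is expected to be of order $n^{-2/3}$. We show that its \emph{increments} between nearby subspaces are nevertheless small enough (Theorem \ref{thm:exp}). The proof borrows the $L^2$ argument of \citet{cordoba} for the Kakeya problem, the velocity averaging argument of \citet{golse}, and Lindeberg's replacement method \citep[see][]{chatterjee}.

Section \ref{sec:sym} relates dispersion to spherical symmetry and treats the choice of the dimension. Section \ref{sec:clt} states the limit theorems, Section \ref{sec:pca} compares the estimator with PCA, and Section \ref{sec:end} concludes. The longer proofs are in the Supplemental Material.

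\section{Dispersion and symmetry}\label{sec:sym}

Throughout, $q\ge2$ and $m=p+q$. We write $\lambda$ for Lebesgue measure, $\omega_q$ for the volume of the unit ball of $\R^q$, and $c_q=2^{-q}\omega_q$. For a unit vector $u$, let $H(x,u)=\{y:\ip{y-x}{u}\ge0\}$. The halfspace depth and the dispersion of a distribution $P$ on $\R^q$ are
\[
d(x,P)=\inf_{|u|=1}P(H(x,u)),\qquad \sigma(P)=\int_{\R^q}d(x,P)\,dx .
\]
An affine map multiplies $\sigma$ by the absolute value of its determinant.

\begin{definition}[\citet{fa}]
Let $X\sim F$ in $\R^m$. For a $q\times m$ matrix $B$ with orthonormal rows, let $F_B$ be the law of $BX$. If $B$ minimizes $\sigma(F_B)$, its kernel is a \textbf{central subspace} of dimension $p$, and we call $BX$ its residual.
\end{definition}
Sample central subspaces are those of the empirical distribution $F_n$ of $n$ independent copies of $X$.

\begin{theorem}\label{thm:iso}
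For every random vector $Y\sim P$ in $\R^q$ and every $\mu\in\R^q$,
\[
\sigma(P)\le c_q\,\E|Y-\mu|^q .
\]
Equality holds if $P$ is spherically symmetric about $\mu$. If the right side is finite, equality holds only in that case.
\end{theorem}

\begin{proof}
Take $\mu=0$. We have $y\in H(x,x/|x|)$ exactly when $x$ lies in the ball with diameter $[0,y]$. These are the balls used by \citet{elekes} to cover a convex hull. By Fubini's theorem,
\begin{equation}\label{eq:ball}
\int P(H(x,x/|x|))\,dx=c_q\E|Y|^q .
\end{equation}
The integrand is at least $d(x,P)$, and equals it under spherical symmetry.

For the converse, let $Q_\alpha(u)=\max\{t:\bP(\ip Yu\ge t)\ge\alpha\}$ for $0<\alpha<1$, and let $du$ be the uniform probability on the sphere. In polar coordinates, \eqref{eq:ball} equals $\omega_q\int_0^1\int(Q_\alpha^+)^q\,du\,d\alpha$. The region $\{d\ge\alpha\}$ is the convex set $\{x:\ip xu\le Q_\alpha(u)\text{ for all }u\}$. Urysohn's inequality says that a compact convex set with support function $h$ has volume at most $\omega_q(\int h\,du)^q$ \citep{schneider}. Hence
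\[
\lambda\{d\ge\alpha\}\le\omega_q\Big(\int Q_\alpha^+\,du\Big)^q\le\omega_q\int(Q_\alpha^+)^q\,du .
\]
Integrating in $\alpha$, we see that equality forces $Q_\alpha^+$ to be almost everywhere constant for almost every $\alpha$. So the law of $\ip Yu^+$ is the same for almost all $u$, and by continuity for all $u$. The laws of $\ip Y{\pm u}^+$ determine that of $\ip Yu$, and the Cram\'er--Wold theorem gives spherical symmetry.
\end{proof}

\begin{remark}
A spherical distribution has finite halfspace dispersion if and only if it has a moment of order $q$. The sufficient condition in \citet{fa}, a moment of some order $a>1$, must therefore be strengthened for this depth. The majorant $(1+|x|)^{-a}$ used there is integrable only for $a>q$.
\end{remark}

\subsection{Selection of the dimension}

Let $p^*$ be the least $p\in\{0,\dots,m-2\}$ for which some central subspace has a spherically symmetric residual, with $p^*=m-1$ if there is none. Put
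\[
s_q(F)=\inf_B\sigma(F_B),\qquad l_q(F)=c_q\min_{B,\mu}\E|BX-\mu|^q .
\]
Let $\hat p$ be the least $p\le m-2$ with $s_q(F_n)\ge(1-n^{-1/4})\,l_q(F_n)$, and $m-1$ if there is none.

\begin{corollary}
If all moments of $F$ are finite, then $\bP(\hat p=p^*)\to1$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:iso} gives $s_q(F)\le l_q(F)$, with equality if some central subspace has a spherical residual. Conversely, under equality, a pair $(B,\mu)$ attaining $l_q(F)$ minimizes $\sigma(F_B)$ and gives equality in Theorem \ref{thm:iso}. Thus $p^*$ is the first dimension at which $s_q=l_q$. By Lemma \ref{lem:unif}, both quantities are estimated within $n^{-0.45}$. This suffices when $l_q(F)>0$. When $l_q(F)=0$, also $l_q(F_n)=0$ almost surely.
\end{proof}

\section{Asymptotic distribution of the central subspace}\label{sec:clt}

Let $p\ge1$, and choose orthonormal coordinates $X=(Z,Y)\in\R^p\times\R^q$ in which the subspace of interest is $S_p=\{y=0\}$. Let $P_0$ and $f_0$ be the law and density of $Y$. We denote by $L(u,t)$ the hyperplane $\{\ip yu=t\}$ and set
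\[
G(u,t)=\bP(\ip Yu\ge t),\qquad g(u,t)=\int_{L(u,t)}f_0 .
\]
We use the following assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Smoothness. $X$ has a $C^2$ density $f$ which, with its first and second derivatives, decays faster than every power of $|x|$.
\item\label{A2} Mean independence. $\E[Z\mid Y]=0$.
\item\label{A3} Regular tails. For some $C$, all unit vectors $u$ and all $t\ge0$,
\[
G(u,t)+\int_{L(u,t)}(1+|y|^2)(f_0+|\nabla f_0|)\le C(1+t)^Cg(u,t).
\]
\end{enumerate}
Since $\sigma$ is translation invariant, \ref{A2} only asks that $\E[Z\mid Y]$ be constant. It holds if $Z$ and $Y$ are independent, and for principal subspaces of elliptical distributions. Conditions \ref{A1} and \ref{A3} hold for nonsingular normal distributions and are preserved by finite mixtures. They thus allow a dense class of residual laws, including skewed and multimodal ones.

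By Lemma \ref{lem:geo}, for almost every $x$ the infimum defining $d(x,P_0)$ is attained at a single halfspace $H_x=H(x,u(x))$.

\begin{definition}
The \textbf{depth loss} of $P_0$ is $\Psi(y)=\lambda\{x:y\in H_x\}$.
\end{definition}
The function $\Psi$ is locally Lipschitz, and $\E\Psi(Y)=\sigma_0:=\sigma(P_0)$. If $V^{-1/2}(Y-\mu)$ is spherical and $\det V=1$, the argument for \eqref{eq:ball} gives
\begin{equation}\label{eq:psi}
\Psi(y)=c_q\,|V^{-1/2}(y-\mu)|^q ,
\end{equation}
whatever the radial distribution.

The subspaces near $S_p$ are the graphs $\{y=Az\}$ of $q\times p$ matrices $A$, for which we use the Frobenius inner product and norm. Let $\Phi(A)$ and $\Phi_n(A)$ be the population and sample dispersions of $Y-AZ$. The graph corresponds to $B=(I+AA^\top)^{-1/2}(-A,I)$, so the criteria to be minimized are
\[
M(A)=\frac{\Phi(A)}{\det(I+AA^\top)^{1/2}},\qquad M_n(A)=\frac{\Phi_n(A)}{\det(I+AA^\top)^{1/2}} .
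\]
The key step is to compare $\Phi_n$ with the average $L_n(A)=n^{-1}\sum_i\Psi(Y_i-AZ_i)$.

\begin{theorem}\label{thm:exp}
Under \ref{A1}--\ref{A3} there is a constant $C$ such that, with probability tending to one, for all $\|A\|\le n^{-1/5}$,
\[
\big|\Phi_n(A)-\Phi_n(0)-L_n(A)+L_n(0)\big|\le C\big(\|A\|+n^{-1/2}\big)^{2.01}.
\]
\end{theorem}

Define a symmetric operator $J$ on $q\times p$ matrices by
\[
\ip{JA}{A}=\iint\Psi(y)\,(Az)^\top\nabla_y^2f(z,y)\,Az\;dz\,dy-\sigma_0\|A\|^2 .
\]
In the case \eqref{eq:psi}, the integral equals $\E[(AZ)^\top\nabla^2\Psi(Y)AZ]$.

\begin{theorem}\label{thm:clt}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item $M(A)=\sigma_0+\frac12\ip{JA}A+o(\|A\|^2)$.
\item Suppose that $S_p$ is the unique central subspace of dimension $p$ and that $J$ is positive definite. Then, with probability tending to one, any sample central subspace is the graph of a matrix $\hat A_n$, and
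\[
\sqrt n\,\hat A_n=\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\big(\nabla\Psi(Y_i)Z_i^\top\big)+o_P(1).
\]
The summands are centered and square integrable, so $\sqrt n\,\hat A_n$ is asymptotically normal.
\end{enumerate}
\end{theorem}

The extra conditions in (ii) are automatic in the errors-in-variables model.

\begin{proposition}
Let $X=T+N$, where $T$ and $N$ are independent and centered with finite $q$-th moments, the support of $T$ spans $S_p$, and $N$ has a spherical density on $\R^m$. Then $S_p$ is the unique central subspace of dimension $p$, and \ref{A2} holds. Under \ref{A1} and \ref{A3},
\[
\ip{JA}A=2(q-1)c_q\,\E|Y|^{q-2}\,\E|AT|^2>0\qquad(A\ne0).
\]
\end{proposition}

\begin{proof}
Here $BN\sim P_0$ for every $B$. The function $G=G(t)$ does not depend on $u$, is continuous, and is strictly decreasing where $0<G<1$. We have
\[
d(x,F_B)=\min_u\E\,G(\ip{x-BT}u)\ge\E\,G(|x-BT|),
\]
and the right side integrates to $\sigma_0$. If $\ker B\ne S_p$, the support of $BT$ contains two points $a\ne b$. There is a nonempty open set of $x$ with $G(|x-a|)>0$ and $\ip{x-a}{x-b}<0$. Equality at such an $x$ would require $u=(x-a)/|x-a|$. But then $G(\ip{x-b}u)\ge1/2>G(|x-b|)$. Hence $\sigma(F_B)>\sigma_0$.

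Write $N=(N',Y)$. Symmetry in $N'$ gives \ref{A2}. Since $Y-AN'$ has the law of $(I+AA^\top)^{1/2}Y$, we have $\E\Psi(Y-AN')=\sigma_0(1+\|A\|^2/2)+o(\|A\|^2)$. So the contribution of $N'$ to $J$ cancels $\sigma_0\|A\|^2$. The contribution of $T$ follows from $\Delta|y|^q=2q(q-1)|y|^{q-2}$.
\end{proof}

\section{Comparison with principal components}\label{sec:pca}

\begin{corollary}
Assume the conditions of Theorem \ref{thm:clt}(ii).
\begin{enumerate}[label=(\roman*)]
\item If $Y$ is spherical, the sample central subspace is within $o_P(n^{-1/2})$ of the direction of the $p$-dimensional affine subspace $S$ minimizing $\sum_i\operatorname{dist}(X_i,S)^q$.
\item If $q=2$ and $Y$ is elliptical, the sample central subspace is within $o_P(n^{-1/2})$ of the span of the first $p$ sample principal directions.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\E Y=0$. In (i) the competing criterion is the sample mean of $c_q|(I+AA^\top)^{-1/2}(Y-AZ-\mu)|^q$. By Theorem \ref{thm:iso}, its population version is uniquely minimized at $S_p$. It is $C^2$ in $(A,\mu)$, and its gradient in $A$ at zero is $-\nabla\Psi(Y)Z^\top$. By \ref{A2} the expected Hessian is block diagonal, with blocks $J$ and a positive multiple of the identity. Standard M-estimation \citep[Section 5.3]{vdv} gives the same expansion as in Theorem \ref{thm:clt}.

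In (ii), let $\Sigma_Y$ and $\Sigma_Z$ be the covariance matrices. Then $\Psi(y)=\frac12\sigma_0\,y^\top\Sigma_Y^{-1}y$ and $JA=\sigma_0(\Sigma_Y^{-1}A\Sigma_Z-A)$. Positivity of $J$ says that every eigenvalue of $\Sigma_Z$ exceeds every eigenvalue of $\Sigma_Y$. Theorem \ref{thm:clt} becomes
\[
\hat A_n\Sigma_Z-\Sigma_Y\hat A_n=n^{-1}\textstyle\sum_iY_iZ_i^\top+o_P(n^{-1/2}),
\]
which is the first-order equation for the leading eigenspace of the sample covariance matrix.
\end{proof}

\begin{corollary}
Let $X$ be centered and elliptical, satisfy \ref{A1} and \ref{A3}, and have covariance $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with non-increasing entries and $\lambda_p>\lambda_{p+1}$. Put $U=\Sigma^{-1/2}X$ and $\rho^2=\sum_{j>p}U_j^2$. The entries of $\sqrt n\hat A_n$, indexed by $i\le p<j$, are asymptotically independent and normal with variances
\[
\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\cdot\frac{q\,\E[\rho^{2q-2}U_1^2]}{(\E\rho^q)^2}.
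\]
For normal $X$, the asymptotic efficiency relative to PCA is
\[
e_q=\frac{2\,\Gamma(q)^2}{q\,\Gamma(q/2)\,\Gamma(3q/2-1)},\qquad e_q^{1/q}\to\frac4{\sqrt{27}} .
\]
\end{corollary}

\begin{proof}
Here $\sigma(F_B)$ is proportional to $\det(B\Sigma B^\top)^{1/2}$. So $S_p$ is the unique minimizer, and by Theorem \ref{thm:clt}(i) the operator $J$ multiplies the entry $(j,i)$ by $\sigma_0(\lambda_i/\lambda_j-1)$. By \eqref{eq:psi}, the influence function of this entry is
\[
\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i-\lambda_j}\cdot\frac{q\,\rho^{q-2}U_iU_j}{\E\rho^q}.
\]
These variables are uncorrelated by symmetry. In the normal case the PCA variance is $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$ \citep{anderson}, and $\E\rho^s=2^{s/2}\Gamma((q+s)/2)/\Gamma(q/2)$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$q$&2&3&4&5&10&20\\\hline
$e_q$&1&0.905&0.750&0.602&0.176&0.013\\\hline
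\end{tabular}
\caption{Efficiency of the halfspace central subspace at the normal distribution.}
\end{table}

\section{Concluding remarks}\label{sec:end}

Minimizing the integrated halfspace depth is, to first order, M-estimation with the loss $\Psi$. For elliptical residuals this loss has degree $q$, so the codimension alone decides how strongly large residuals count. Our limit theorem does not cover every distribution. The decay required in \ref{A1} is not optimal, and the proof uses \ref{A2} in an essential way. The limit law without \ref{A2} remains open.

\newpage
\appendix
\noindent\textbf{\Large Supplemental material}

\section{Introduction}

Section \ref{sm:geo} collects the geometric estimates. Section \ref{sm:one} studies the effect of a single observation on the sample dispersion. Sections \ref{sm:exp} and \ref{sm:clt} prove Theorems \ref{thm:exp} and \ref{thm:clt}. The letter $C$ denotes constants that do not depend on $n$, and $\mathbb B_T$ is the centered ball of radius $T$. We abbreviate $d(x)=d(x,P_0)$.

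\section{Geometric estimates}\label{sm:geo}

\subsection{Depth regions and minimizing halfspaces}

\begin{lemma}\label{lem:lip}
Let $K=\{x:\ip xu\le Q(u)\text{ for all }|u|=1\}$, and define $K'$ in the same way from $Q'$. If $K,K'\subset\mathbb B_T$ and $|Q-Q'|\le s$, then $|\lambda(K)-\lambda(K')|\le CT^{q-1}s$. This applies to each sample depth region when points lying in $\mathbb B_T$ are moved within $\mathbb B_T$ by at most $s$.
\end{lemma}

\begin{proof}
The points of $K\setminus K'$ are within distance $s$ of $\partial K$. Their volume is at most $s$ times the surface area of $K$, which is at most that of $\mathbb B_T$. Now exchange $K$ and $K'$. For a sample region, $Q(u)$ is an order statistic of the projections on $u$.
\end{proof}

\begin{lemma}\label{lem:geo}
Assume \ref{A1} and \ref{A3}. Then $g>0$, and the following hold with a function $\kappa(t)=C(1+|t|)^C$.
\begin{enumerate}[label=(\roman*)]
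\item $|\partial_t\log g|\le\kappa$ and $g\le\kappa G$. If $G\le1/2$, then $G\le\kappa g$.
\item The centroid $\gamma(u,t)=g^{-1}\int_{L(u,t)}yf_0$ and its derivative are bounded by $\kappa(t)$.
\item For almost every $x$ the minimizing direction $u(x)$ is unique, and $x=\gamma(u(x),t(x))$, where $t(x)=\ip x{u(x)}$.
\item For every Borel set $E$, the function $\Psi_E(y)=\lambda\{x\in E:y\in H_x\}$ satisfies $\Psi_E(0)\le C$ and $|\Psi_E(y)-\Psi_E(y')|\le\kappa(|y|+|y'|)\,|y-y'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G(u,0)+G(-u,0)=1$, \ref{A3} bounds $g(u,0)$ from below. The bound on the hyperplane integral holds for both signs of $t$, and $|\partial_tg|\le\int_L|\nabla f_0|$. This gives the first inequality, and a positive lower bound for $g$ on bounded sets. Integrating $g$ over $[t,t+1/\kappa(|t|+1)]$ gives the second, after enlarging $\kappa$. If $G\le1/2$ then $t\ge-C$, so the third follows from \ref{A3} and that lower bound.

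Under a rotation or translation of $L$, the derivative of $\int_L\phi$ is at most $\int_L(1+|y|)|\nabla\phi|$. Taking $\phi=f_0$ and $\phi=yf_0$ gives (ii).

The function $d(x)=\min_uG(u,\ip xu)$ is locally Lipschitz. Wherever it is differentiable, each minimizer satisfies $\nabla d=-gu$, so the minimizer is unique. The derivative of $u\mapsto G(u,\ip xu)$ in a direction $v\perp u$ is $\int_L\ip{y-x}vf_0$, and it vanishes at the minimizer. This proves (iii), which is Dupin's classical property \citep[see][]{nsw}.

If $H_x$ contains exactly one of $y,y'$, then $x$ lies in the image under $\gamma$ of $\{(u,t):|t-\ip yu|\le|y-y'|\}$. This subset of $S^{q-1}\times\R$ has measure $C|y-y'|$. If $0\in H_x$, then $-C\le t(x)\le0$, because $d\le1/2$. The area formula and (ii) give (iv).
\end{proof}

\subsection{A Kakeya-type estimate for cones}

\begin{lemma}\label{lem:kak}
Let $T\ge1\ge s>0$, let $E\subset\mathbb B_T$ be Borel, and let $(K_x)_{x\in E}$ be a measurable family of closed convex cones, $K_x$ having apex $x$. Let $e$ be a unit vector, and let $a_E$ be the $(q-1)$-volume of the projection of $E$ along $e$. Then
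\[
\int_{\mathbb B_T}\Big(\int_E|\1_{K_x}(y+se)-\1_{K_x}(y)|\,dx\Big)^2dy\le CT^{q-1}s^2\log(2T/s)\,a_E\,\lambda(E).
\]
\end{lemma}

\begin{proof}
Fix $x'\perp e$ and let $I=\{t:x'+te\in E\}$. Write $y=x'+a\omega+be$, where $0<a\le2T$ and $\omega\perp e$ is a unit vector. For fixed $\omega$, the set of $b$ with $y\in K_{x'+te}$ is an interval. Its finite endpoints have the form $t+a\,\theta(t)$, with at most two slopes $\theta(t)$ that do not depend on $a$. The integrand is thus supported, in the $(a,b)$ plane, on at most two strips $|b-t-a\theta(t)|\le s$.

Each strip has area at most $4sT$. If the strips of $t$ and $t'$ meet and $|t-t'|\ge4s$, their slopes differ by at least $|t-t'|/(4T)$. In all cases their intersection therefore has area at most $CTs^2/(s+|t-t'|)$. Expand the square of the integral over $I$, and integrate in $a,b,\omega$ with Jacobian $a^{q-2}$. The result is at most $CT^{q-1}s^2\log(2T/s)\lambda(I)$. The Cauchy--Schwarz inequality in $x'$ completes the proof.
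\end{proof}

\section{The effect of one observation}\label{sm:one}

Assume \ref{A1}--\ref{A3}. Call a sequence \emph{negligible} if it is $O(n^{-K})$ for every $K$. As all moments are finite, we can choose $r=n^{o(1)}$, with $r\ge\log n$, such that $\bP(|X|>r)$ is negligible. We write $a\lesssim b$ for $a\le Cr^Cb$. Fix a scale $\delta\in[n^{-1/2},2n^{-1/5}]$ and put
\[
k=\lceil n\delta^{3/2}\rceil,\quad\alpha=k/n,\quad\eta=\delta^{1/5},\quad\epsilon=\eta^{1/4},\quad\beta=\delta^{1/50}.
\]
All statements below hold for large $n$, uniformly in $\delta$. Note that $\delta^{3/2}\le\alpha\le2\delta^{3/2}$ and $\{d\ge\alpha/2\}\subset\mathbb B_r$. Let $\Psi_\alpha=\Psi_{\{d\ge\alpha\}}$.

For a finite list $w$ of points, let $\nu_w(x)$ be the least number of them in a halfspace $H(x,u)$, and set
\[
\mathcal R(w)=\int(\nu_w(x)-k)^+\,dx-\sum_i\Psi_\alpha(w_i).
\]
Let $K_x$ be the intersection of all halfspaces $H(x,u)$ attaining $\nu_w(x)$. It is a closed convex cone with apex $x$. Appending a point $y$ increases $\nu_w(x)$ by $\1_{K_x}(y)$, so
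\begin{equation}\label{eq:D}
D(y):=\mathcal R(w,y)-\mathcal R(w)=\int\big[\1\{\nu_w(x)\ge k\}\1_{K_x}(y)-\1\{d(x)\ge\alpha\}\1_{H_x}(y)\big]dx .
\end{equation}

\begin{definition}
A list $w$ of $n-1$ points of $\mathbb B_{2r}$ is \textbf{regular} if, for all closed halfspaces $H$,
\[
\big|n^{-1}\#\{i:w_i\in H\}-P_0(H)\big|\le\eta\max(P_0(H),\alpha).
\]
\end{definition}

\begin{lemma}\label{lem:dir}
If $w$ is regular, there is a Borel set $E\subset\mathbb B_r$ with $\lambda(E)\lesssim\epsilon$ such that, for $x\notin E$:
\begin{enumerate}[label=(\roman*)]
\item $\nu_w(x)\ge k$ if and only if $d(x)\ge\alpha$;
\item if $d(x)\ge\alpha$, every $v$ for which $H(x,v)$ attains $\nu_w(x)$ satisfies $|v-u(x)|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By regularity, (i) can fail only where $(1-\eta)\alpha\le d<\alpha/(1-\eta)$. By Lemma \ref{lem:geo}(i), the upper quantiles of $\ip Yu$ at these two levels differ by $\lesssim\eta$. By Lemma \ref{lem:lip}, this set has volume $\lesssim\eta$.

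Put $\ell_v(x)=\log G(v,\ip xv)$ and $\ell=\min_v\ell_v=\log d$. On $[-2r,2r]^q$ the first two derivatives of $\ell_v$ are $\lesssim1$. A direction $v$ as in (ii) satisfies $\ell_v(x)\le\ell(x)+3\eta$. Let $s=\sqrt\eta$ and let $e$ be a coordinate vector. From $\ell\le\ell_v$ and Taylor's formula we get, for some $C_n\lesssim1$,
\[
\ell(x+se)-\ell(x)-C_n\eta\le s\,\partial_e\ell_v(x)\le\ell(x)-\ell(x-se)+C_n\eta .
\]
The same bounds hold for $v=u(x)$. Their difference is $2C_n\eta$ plus a second difference of $\ell$. The integral of the latter over $[-r,r]^q$ telescopes to boundary terms that are $\lesssim s^2$, because $\ell$ has Lipschitz constant $\lesssim1$. Hence $|\nabla\ell_v(x)-\nabla\ell_{u(x)}(x)|$ is bounded, for all such $v$, by a function of $x$ with integral $\lesssim s$.

These two gradients are negative multiples of $v$ and $u(x)$. The second has length $g/G\ge1/\kappa(r)$. By Markov's inequality, (ii) fails on a set of volume $\lesssim s/\epsilon=\epsilon$.
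\end{proof}

The next result is the core of the proof. The cones $K_x$ may vary erratically with $x$, yet $D$ has a small gradient in $L^2$ down to a polynomially fine scale.

\begin{proposition}\label{prop:H1}
If $w$ is regular, there is a smooth function $\tilde D$ on $\R^q$, with bounded gradient, such that
\[
\|\tilde D\|_\infty\le\beta,\qquad\|\nabla\tilde D\|_{L^2}\le\beta,\qquad|D-\tilde D|\le n^{-3}\ \text{ on }\mathbb B_{2r}.
\]
\end{proposition}

\begin{proof}
\emph{Decomposition.} Let $(u_j)$ be a maximal $\epsilon$-separated subset of the sphere. It has $O(\epsilon^{1-q})$ elements. Partition $\{d\ge\alpha\}\setminus E$ into Borel sets $\Omega_{ji}$ on which $|u(x)-u_j|\le\epsilon$ and $i\epsilon\le t(x)<(i+1)\epsilon$. By Lemma \ref{lem:geo}(ii)--(iii), each has diameter $\lesssim\epsilon$. For each $j$, the number of nonempty sets is $\lesssim1/\epsilon$.

Let $D_{ji}$ and $D_E$ be the parts of the integral \eqref{eq:D} over $\Omega_{ji}$ and $E$, and let $D_j=\sum_iD_{ji}$. Then $D=D_E+\sum_jD_j$.

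For $x\in\Omega_{ji}$, every normal $v$ defining $K_x$ or $H_x$ is within $2\epsilon$ of $u_j$. For $y\in\mathbb B_{4r}$, the number $\ip{y-x}v$ is then within $10r\epsilon$ of $\ip y{u_j}-i\epsilon$. So $D_{ji}(y)=0$ unless $|\ip y{u_j}-i\epsilon|\le10r\epsilon$. For given $y$ and $j$, this leaves $\lesssim1$ indices $i$. Consequently, on $\mathbb B_{4r}$,
\begin{equation}\label{eq:sup}
|D_j|\lesssim\epsilon^q,\qquad|D_E|\lesssim\epsilon,\qquad|D|\lesssim\epsilon .
\end{equation}

\emph{Differences.} Let $h=n^{-5}$ and $\partial^h_e\phi=(\phi(\cdot+he)-\phi)/h$. Let $\chi$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $\mathbb B_{2r}$ and to $0$ outside $\mathbb B_{3r}$. Apply Lemma \ref{lem:kak} on each $\Omega_{ji}$, to the families $K_x$ and $H_x$ separately. We have $a_{\Omega_{ji}}\lesssim\epsilon^{q-1}$ and $\sum_i\lambda(\Omega_{ji})\lesssim\epsilon^{q-1}$. With the overlap bound and \eqref{eq:sup}, this gives
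\begin{equation}\label{eq:nor}
\|\partial^h_{u_j}(\chi D_j)\|_{L^2}^2\lesssim\epsilon^{2q-2}.
\end{equation}

Now let $e\perp u_j$ be a unit vector and $s=4\epsilon h$. The vectors $su_j\pm he$ have nonnegative inner product with all the normals above. For $K=K_x$ or $H_x$, it follows that
\[
|\1_K(y+he)-\1_K(y)|\le\1_K(y+su_j)-\1_K(y-su_j).
\]
The same application of Lemma \ref{lem:kak}, with step $2s$, gives
\begin{equation}\label{eq:tan}
\|\partial^h_e(\chi D_j)\|_{L^2}^2\lesssim\epsilon^{2q}.
\end{equation}
Applied on $E$, the lemma gives $\|\partial_e^h(\chi D_E)\|_{L^2}^2\lesssim\epsilon$ for every unit vector $e$.

\emph{Averaging over directions.} Put $a_j(\xi)=\epsilon^2+\sin^2\angle(\xi,u_j)$. For $|\xi|\le1/h$, the Fourier multiplier of $\partial_e^h$ has modulus at least $|\ip\xi e|/2$. By \eqref{eq:nor}, \eqref{eq:tan} and Plancherel's theorem,
\[
\int_{|\xi|\le1/h}a_j(\xi)|\xi|^2|\widehat{\chi D_j}(\xi)|^2d\xi\lesssim\epsilon^{2q}.
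\]
Since the $u_j$ are $\epsilon$-separated and $q\ge2$,
\[
\sum_j\frac1{a_j(\xi)}\le C\epsilon^{1-q}\int_0^{\pi}\frac{\sin^{q-2}\vartheta}{\epsilon^2+\sin^2\vartheta}\,d\vartheta\le C\epsilon^{-q}.
\]
By the Cauchy--Schwarz inequality in $j$, together with the bound for $D_E$,
\[
\int_{|\xi|\le1/h}|\xi|^2|\widehat{\chi D}(\xi)|^2d\xi\lesssim\epsilon^{-q}\epsilon^{1-q}\epsilon^{2q}+\epsilon\lesssim\epsilon .
\]

Let $\phi$ be a Schwartz probability density whose Fourier transform is supported in $\mathbb B_1$, and put $\tilde D=(\chi D)*h^{-q}\phi(\cdot/h)$. Then $\|\nabla\tilde D\|_{L^2}\lesssim\epsilon^{1/2}=\delta^{1/40}$ and $\|\tilde D\|_\infty\lesssim\epsilon$. By Lemmas \ref{lem:lip} and \ref{lem:geo}(iv), $\chi D$ has Lipschitz constant $\lesssim n$, so $|\tilde D-\chi D|\lesssim nh$.
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{sm:exp}

\subsection{A fixed subspace}

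Fix $\|A\|\le\delta$, and let $W_t=Y-tAZ$ for $0\le t\le1$. By \ref{A2}, $\int zf(z,y)\,dz=0$ for all $y$. Put $j_t(y)=\int zf(z,y+tAz)\,dz$. Taylor's formula and \ref{A1} give
\begin{equation}\label{eq:flux}
\|j_t\|_{L^2}\le C\delta,\qquad\sup_y\int|z|^2f(z,y+tAz)\,dz\le C .
\end{equation}
They also show that the law of $W_1$ is within $C\delta^2$ of $P_0$ in total variation, because the first-order term of its density is $\operatorname{div}(Aj_0)=0$.

We move the observations one at a time. Let
\[
w^i=(Y_1-AZ_1,\dots,Y_i-AZ_i,Y_{i+1},\dots,Y_n),\qquad\Delta_i=\mathcal R(w^i)-\mathcal R(w^0).
\]

\begin{lemma}\label{lem:mom}
Let $b=n\delta^2\beta$. For each integer $l\ge1$, $\E(\Delta_n/b)^{2l}\le C_l$.
\end{lemma}

\begin{proof}
Let $\mathcal G_i$ be the event that $w^i$ and $w^0$ are both regular once their $i$-th point is deleted. We use the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl}. For $n'\le n$ independent points with law $Q$, it states that outside an event of probability $Cn^{q+1}e^{-\tau/C}$, the count of every halfspace $H$ differs from $n'Q(H)$ by at most $\sqrt{\tau nQ(H)}+\tau$. Apply it with $\tau=\log^2n$ to the moved and the unmoved points. Since $1/n\le\delta^2\le\delta^{1/2}\alpha$, the error in the definition of regularity is $\lesssim\delta^{1/4}\max(P_0(H),\alpha)$. So $\bP(\mathcal G_i^c)$ is negligible.

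Condition on the observations other than $X_i$, and suppose that $\mathcal G_i$ holds. Proposition \ref{prop:H1} gives functions $\tilde D_1,\tilde D_0$ for the two lists, and there is a number $c$ such that, whenever $|X_i|\le r$,
\begin{align*}
\Delta_i&=c+\tilde D_1(Y_i-AZ_i)-\tilde D_0(Y_i)+O(n^{-3}),\\
\Delta_{i-1}&=c+\tilde D_1(Y_i)-\tilde D_0(Y_i)+O(n^{-3}).
\end{align*}
Let $\varphi(s)=(1+s^2/b^2)^l$, and note that $b\ge\beta\ge1/n$. On $[c-3b,c+3b]$, the functions $\varphi$, $b|\varphi'|$ and $b^2|\varphi''|$ are at most $C_l\varphi(c)$, and $\varphi\ge\varphi(c)/C_l$. Consider
\[
\psi(t)=\E\varphi\big(c+\tilde D_1(W_t)-\tilde D_0(Y)\big),
\]
whose derivative is
\[
\psi'(t)=-\E\big[\varphi'\big(c+\tilde D_1(W_t)-\tilde D_0(Y)\big)\ip{\nabla\tilde D_1(W_t)}{AZ}\big].
\]
Replace $\tilde D_0(Y)$ by $\tilde D_0(W_t)$. By \eqref{eq:flux} and the Cauchy--Schwarz inequality, the error is at most
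\[
\frac{C_l\varphi(c)}{b^2}\,\delta^2\int_0^1\E\big[|\nabla\tilde D_0(W_s)||\nabla\tilde D_1(W_t)||Z|^2\big]ds\le\frac{C_l\varphi(c)\delta^2\beta^2}{b^2}.
\]
After the replacement the expectation is
\[
\int\varphi'(c+\tilde D_1-\tilde D_0)\ip{\nabla\tilde D_1}{Aj_t}\,dy,
\]
which by \eqref{eq:flux} has modulus at most $C_l\varphi(c)\delta^2\beta/b$. Therefore $|\psi(1)-\psi(0)|\le C_l\varphi(c)/n$.

The terms $O(n^{-3})$, and the part of $\psi$ coming from $|X|>r$, also contribute at most $C_l\varphi(c)/n$. Moreover, $\varphi(c)$ is at most $C_l$ times the conditional mean of $\varphi(\Delta_{i-1})$. The event $\mathcal G_i^c\cup\{|X_i|>r\}$ contributes a negligible amount to $\E\varphi(\Delta_i)$, because $|\Delta_i|\le Cn(1+\max_j|X_j|)^C$. Altogether,
\[
\E\varphi(\Delta_i)\le(1+C_l/n)\,\E\varphi(\Delta_{i-1})+1/n .
\]
Iterating from $\Delta_0=0$ proves the lemma.
\end{proof}

\subsection{Uniformity and the outer regions}

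We work on the event $\max_i|X_i|\le r$. The remainder in Theorem \ref{thm:exp} is the sum of three terms.

The first is $\Delta_n/n$. By Lemmas \ref{lem:lip} and \ref{lem:geo}(iv), it is Lipschitz in $A$ with constant $\lesssim1$. Apply Lemma \ref{lem:mom} and Markov's inequality on an $n^{-2}$-net of $\{\|A\|\le\delta\}$, which has $O(n^{2pq})$ points. Since $l$ is arbitrary, $\sup_{\|A\|\le\delta}|\Delta_n|/n\le\delta^{2.01}$ outside an event of negligible probability.

The second is $1/n$ times the total change in volume of the $k$ regions $\{\nu_w\ge j\}$, $1\le j\le k$. By Lemma \ref{lem:lip} it is $\lesssim\alpha\delta\le2\delta^{5/2}$.

The third is the change in the sample mean of $\Psi_\alpha-\Psi$. Uniformly in $\|A\|\le\delta$, it is bounded by the sample mean of
\[
V(y)=\lambda\{x:\ d(x)<\alpha,\ |t(x)|\le2r,\ |\ip y{u(x)}-t(x)|\le\delta r\}.
\]
By Lemma \ref{lem:geo}(ii)--(iii), the points $x$ with $|t(x)|\le2r$ have volume $\lesssim1$. By Lemma \ref{lem:geo}(i), for each of them the last condition holds at $y=Y$ with probability $\lesssim\delta\,d(x)$. Hence $\E V(Y)\lesssim\delta^{5/2}$, and the third term exceeds $\delta^{2.01}$ with probability $\lesssim\delta^{0.49}$.

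A union bound over the $O(\log n)$ scales $\delta=2^jn^{-1/2}\le2n^{-1/5}$ completes the proof.\hfill\rule{0.5em}{0.5em}

\section{Proof of Theorem \ref{thm:clt}}\label{sm:clt}

\begin{lemma}\label{lem:unif}
If all moments of $F$ are finite, then with probability tending to one,
\[
\sup_B|\sigma((F_n)_B)-\sigma(F_B)|\le n^{-0.45}\quad\text{and}\quad|l_q(F_n)-l_q(F)|\le n^{-0.45}.
\]
\end{lemma}

\begin{proof}
Let $T=n^{1/(100q)}$. With probability tending to one, the sample lies in $\mathbb B_T$ and $|F_n(H)-F(H)|\le n^{-0.49}$ for all halfspaces $H$. The minimizing centers $\mu$ in $l_q$ then lie in $\mathbb B_T$. By \eqref{eq:ball}, both criteria are integrals over $x$ of halfspace probabilities or of their infima. The error over $\mathbb B_{2T}$ is $O(n^{-0.48})$. Outside this ball, the sample integrands vanish and the population integrands are at most $\bP(|X|\ge|x|/2)$.
\end{proof}

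\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $\Xi_n=n^{-1}\sum_i\nabla\Psi(Y_i)Z_i^\top$. By \ref{A2} and Lemma \ref{lem:geo}(iv), its summands are centered and have all moments. Taylor's formula applied to $\E L_n(A)=\iint\Psi(y)f(z,y+Az)\,dz\,dy$ gives
\[
\E L_n(A)=\sigma_0+\tfrac12\ip{JA}A+\tfrac12\sigma_0\|A\|^2+o(\|A\|^2).
\]

Let $\zeta_n(A)$ be $L_n(A)-L_n(0)+\ip{\Xi_n}A$ minus its mean. Its gradient is a centered average of copies of $(\nabla\Psi(Y)-\nabla\Psi(Y-AZ))Z^\top$. As $A\to0$, this variable tends to zero in every $L^{2l}$, by continuity of translations and polynomial domination. The Marcinkiewicz--Zygmund inequality gives $\E\|\nabla\zeta_n(A)\|^{2l}=o(n^{-l})$, uniformly in $\|A\|\le2n^{-1/5}$. For $2l>pq$, Morrey's inequality then gives $\E\sup_{\|A\|\le\delta}|\zeta_n(A)|=o(\delta n^{-1/2})$, uniformly in $\delta\le2n^{-1/5}$. Summing over $\delta=2^jn^{-1/2}$ shows that $\zeta_n(A)=o_P(\|A\|^2+1/n)$ uniformly.

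Combine this with Theorem \ref{thm:exp}, with $\Phi_n(0)\to\sigma_0$, and with the expansion $\det(I+AA^\top)^{-1/2}=1-\|A\|^2/2+O(\|A\|^4)$. Uniformly in $\|A\|\le n^{-1/5}$, we obtain
\begin{equation}\label{eq:lan}
M_n(A)-M_n(0)=-\ip{\Xi_n}A+\tfrac12\ip{JA}A+o_P(\|A\|^2+1/n).
\end{equation}

For (i), let $A\to0$ and take $n=\lfloor\|A\|^{-5}\rfloor$. Then $n^{-0.45}=o(\|A\|^2)$ and $\ip{\Xi_n}A=o_P(\|A\|^2)$. By \eqref{eq:lan} and Lemma \ref{lem:unif}, the nonrandom quantity $M(A)-\sigma_0-\frac12\ip{JA}A$ is $o_P(\|A\|^2)$, hence $o(\|A\|^2)$.

For (ii), the sample criterion is continuous by Lemma \ref{lem:lip}, and the population criterion is continuous by dominated convergence. Compactness, uniqueness and Lemma \ref{lem:unif} show that sample central subspaces exist and converge to $S_p$ in probability. With probability tending to one they satisfy $M(\hat A_n)-\sigma_0\le2n^{-0.45}$. By (i), this implies $\|\hat A_n\|\le Cn^{-0.225}\le n^{-1/5}$, so \eqref{eq:lan} applies. Let $A_n^*=J^{-1}\Xi_n=O_P(n^{-1/2})$. From $M_n(\hat A_n)\le M_n(A_n^*)$ we get
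\[
\ip{J(\hat A_n-A_n^*)}{\hat A_n-A_n^*}\le o_P(\|\hat A_n\|^2+1/n).
\]
Since $J$ is positive definite, $\hat A_n=A_n^*+o_P(n^{-1/2})$.
\end{proof}

\end{document}
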